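\documentclass{article}
\usepackage{fullpage}
\usepackage{natbib}
\usepackage{amsmath,amsfonts,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage{hyperref}

\newcommand \Lap {\operatorname{Lap}}
\newcommand \PrivateSplit {\operatorname{PrivateSplit}}
\newcommand \depth {\operatorname{depth}}
\newcommand \leaves {\operatorname{leaves}}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\begin{document}
\title{A Short Proof of Accuracy for Differentially Private\\ Top-Down Decision Tree Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives a short, self-contained proof of the utility theorem of \citet{wang2020} for DP-TopDown, their private decision tree learner. The original proof imports the boosting analysis of \citet{km1999} and shows that its recurrence survives the noise in every round. Our proof has no recurrence. We stop at the first split with small gain, observe that every leaf then has small error, and add up these errors with a Kraft-type inequality that follows from AM--GM. The argument also proves more. It reaches training error $\varepsilon$ within $(1/\varepsilon)^{O(1/\gamma^2)}$ splits instead of $(1/\varepsilon)^{O(\log(1/\varepsilon)/\gamma^2)}$, where $\gamma$ is the weak learning advantage, and it requires less data.
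\end{abstract}

\section{Introduction}
Organizations that hold sensitive records often want to train a joint model without revealing those records. Decision trees suit this purpose, since they are easy to read and can be grown from counts. Under differential privacy \citep{dwork2006}, however, the counts are noisy, so a greedy learner may choose the wrong leaf, the wrong split or the wrong label.

\citet{wang2020} showed that these mistakes are harmless on large datasets. Their main theorem says that, under the Weak Learning Assumption with advantage $\gamma$, the private algorithm DP-TopDown reaches training error $\varepsilon$ within $(1/\varepsilon)^{O(\log(1/\varepsilon)/\gamma^2)}$ splits. Most of the difficulty lies in the analysis of \citet{km1999}, which they quote. That analysis finds a leaf with a large share of the error, bounds the gain at that leaf by solving a constrained minimization problem, converts error back into entropy, and solves the nonlinear recurrence
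\[
G_{t+1}\le G_t-\frac{\gamma^2G_t}{4t\log(2/G_t)}
\]
for the entropy $G_t$ of the tree. The private proof must then check, in each round, that the noise neither hides this leaf nor cancels this decrease.

We examine a single tree instead. The gains of all splits add up to at most $1$, so one of the first $K$ splits gains at most $1/K$. The algorithm is greedy, so at that moment no leaf offers much more, and hence the error $e(\ell)$ of every leaf is at most $1/(\gamma^2K)$. On the other hand, any tree whose splits are within a factor of two of optimal satisfies $\sum_\ell e(\ell)^{1-\eta}\le1$, where $\eta=\gamma^2/16$. The total error is therefore at most $(\gamma^2K)^{-\eta}$.

The paper makes three contributions:
\begin{enumerate}
\item We prove the utility theorem for the unmodified DP-TopDown algorithm from two elementary lemmas. No boosting result is quoted, and the constrained minimization, the conversion from error to entropy and the recurrence are all avoided.
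\item The same proof removes a factor $\log(1/\varepsilon)$ from the exponent and relaxes both terms of the data requirement.
\item The proof also covers the distributed setting, the non-private algorithm and the other standard splitting criteria.
\end{enumerate}

\subsection{Related Works}
The closest works are \citet{wang2020} and \citet{km1999}. From the former we take the algorithm and the union bound over its random choices. From the latter we take two ideas: applying weak learning to the label-balanced distribution at a leaf, and measuring a leaf by $\sqrt{q(1-q)}$, where $q$ is its fraction of positive labels. Kearns and Mansour obtain trees of size $(1/\varepsilon)^{O(1/\gamma^2)}$ when the algorithm itself uses this square root as its criterion. Their bounds for entropy and Gini are $(1/\varepsilon)^{O(\log(1/\varepsilon)/\gamma^2)}$ and $(1/\varepsilon)^{O(1/(\gamma^2\varepsilon^2))}$. We use the square root only in the analysis, and raise each leaf's term to a power slightly below one. We know of no earlier bound polynomial in $1/\varepsilon$ for entropy or Gini under the Weak Learning Assumption alone.

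Parts of the non-private analysis have been simplified before. \citet{tm2003} treat the gain as a generalized mutual information, and our first lemma shares this viewpoint. \citet{cl2015} bound the gain by strong concavity of the entropy of the label. We use the same tool, in the form of Pinsker's inequality, on the outcome of the split, which gives a bound linear rather than quadratic in $q(1-q)$. \citet{blmt2022} give a short, noise-tolerant argument through covariance, but its bound of $\exp(O(1/(\gamma^2\varepsilon^2)))$ is too weak for the theorem considered here. In the private setting, \citet{nh2020} prove boosting rates for a different family of criteria, which mix the square root with the classification error. These analyses all accumulate progress round by round.

\section{Preliminaries}
The dataset $S$ consists of pairs $(x,f(x))$ for a target $f:X\to\{0,1\}$, and $H\subseteq\{0,1\}^X$ is the class of splitting functions. Since the theorem concerns training error, $S$ is fixed and all weights are empirical.

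\subsection{Top-down Decision Tree Learning}
For a leaf $\ell$, let $S_\ell$ be the examples that reach it, let $w(\ell)=|S_\ell|/|S|$, and let $q(\ell)$ be the fraction of $S_\ell$ labeled $1$. With majority labels, the errors of a leaf and of a tree are
\[
e(\ell)=w(\ell)\min\{q(\ell),1-q(\ell)\},\qquad e(T)=\sum_{\ell\in\leaves(T)}e(\ell).
\]
Splitting never increases $e(T)$, because both children could keep their parent's label.

Let $G(q)=-q\log_2q-(1-q)\log_2(1-q)$. If $h\in H$ splits $\ell$ into $\ell_0$ and $\ell_1$, put
\[
J(\ell,h)=G(q(\ell))-\sum_{i=0,1}\frac{|S_{\ell_i}|}{|S_\ell|}G(q(\ell_i))\in[0,1],
\qquad J^*(\ell)=\max_{h\in H}J(\ell,h).
\]
On empty leaves we set $q=J=0$. We call $w(\ell)J(\ell,h)$ the \emph{gain} of the split. It is the amount by which the split lowers $\sum_\ell w(\ell)G(q(\ell))$, a quantity in $[0,1]$. Thus \emph{the gains of the splits in any tree sum to at most $1$}. The non-private algorithm TopDown always makes the split of largest gain.

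\begin{definition}
The \emph{Weak Learning Assumption} holds with advantage $\gamma\in(0,\frac12]$ if every distribution $P$ on $X$ admits an $h\in H$ with $\Pr_{x\sim P}(h(x)\ne f(x))\le\frac12-\gamma$.
\end{definition}

\noindent By AM--GM we mean the inequality $x^{1-\lambda}y^{\lambda}\le(1-\lambda)x+\lambda y$ for $x,y\ge0$ and $0<\lambda<1$.

\subsection{Differential Privacy}
An algorithm is $\alpha$-differentially private if changing one example changes the probability of any set of outputs by a factor of at most $\exp(\alpha)$. We study only accuracy, so privacy enters only through the added noise. We need the tail of a Laplace variable $Z\sim\Lap(\lambda)$, namely $\Pr(|Z|>z)=\exp(-z/\lambda)$.

\section{Differentially Private TopDown}
Algorithm~\ref{alg} restates DP-TopDown from \citet{wang2020}. It divides its privacy budget among depths by a function $\mathcal B>0$ with $\sum_{d=1}^M\mathcal B(d)\le1$, and we write $b=\min_{1\le d\le M}\mathcal B(d)$. Splits are proposed by a private subroutine, about which we assume the following.

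\medskip\noindent\textbf{Requirement for $\PrivateSplit$:}
A call $\PrivateSplit(\ell,\alpha,\delta)$ returns $(\hat h,\hat J)\in H\times\mathbb R$. The call is \emph{$\zeta$-accurate} if
\[
J(\ell,\hat h)\ge J^*(\ell)-\zeta\qquad\text{and}\qquad|\hat J-J(\ell,\hat h)|\le\zeta .
\]
For each $\zeta>0$ there is a threshold $N(\zeta,\alpha,\delta)$ such that a call with budget at least $\alpha$, on a leaf with at least that many examples, is $\zeta$-accurate with probability at least $1-\delta$.

\begin{algorithm}[ht]
\caption{DP-TopDown \citep{wang2020}}\label{alg}
\begin{algorithmic}[1]
\State \textbf{Input:} dataset $S$, split limit $M$, privacy $\alpha$, and $\varepsilon,\delta\in(0,1]$. Set $\delta'=\frac{\delta}{2(2M+1)}$.
\State Start from a single leaf $\ell$, with $\hat w=1$ and $(\hat h,\hat J)\gets\PrivateSplit(\ell,\frac\alpha2\mathcal B(1),\delta')$
\State Insert $(\ell,\hat h)$ into an empty queue $Q$ with priority $\hat w\hat J$
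\For{$t=1,\dots,M$, as long as $Q$ is nonempty}
  \State Remove the pair of highest priority from $Q$ and make that split
  \For{each of the two new leaves $\ell$}
    \State $\alpha_\ell\gets\frac\alpha2\mathcal B(\depth(\ell))$ and $\hat w\gets w(\ell)+\Lap\bigl(\frac{2}{|S|\alpha_\ell}\bigr)$
    \State $(\hat h,\hat J)\gets\PrivateSplit(\ell,\frac{\alpha_\ell}2,\delta')$
    \If{$\hat w\ge\frac\varepsilon M$} insert $(\ell,\hat h)$ into $Q$ with priority $\hat w\hat J$ \EndIf
  \EndFor
\EndFor
\State At each leaf, add $\Lap\bigl(\frac4{|S|\alpha}\bigr)$ to each of the label masses $wq$ and $w(1-q)$, and choose the label with the larger result [Report Noisy Max with budget $\frac\alpha2$]
\end{algorithmic}
\end{algorithm}

\noindent Estimates made in round $M$ are never used, so we skip them. Only depths up to $M$ then need a budget.

\medskip\noindent\textbf{Utility guarantee:}
Theorem~3 of \citet{wang2020} states that $(1/\varepsilon)^{O(\log(1/\varepsilon)/\gamma^2)}$ splits give training error at most $\varepsilon$, with probability at least $1-\delta$, when
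\begin{equation}\label{eq:old}
|S|\ge\max\left\{\widetilde O\Bigl(\frac{M}{\gamma^2\varepsilon\alpha b}\Bigr),\
\frac{2M}{\varepsilon}N\Bigl(\widetilde O\bigl(\tfrac{\gamma^2\varepsilon}{M}\bigr),\tfrac{\alpha b}4,O\bigl(\tfrac\delta M\bigr)\Bigr)\right\}.
\end{equation}
We prove it in the following stronger form.

\begin{theorem}\label{thm:main}
Let $G$ be entropy, and let the Weak Learning Assumption hold with advantage $\gamma$. Put $K=\lceil\gamma^{-2}(2/\varepsilon)^{16/\gamma^2}\rceil$ if $\varepsilon\le\frac23$, and $K=1$ otherwise. If $M\ge K$ and
\begin{equation}\label{eq:new}
|S|\ge\max\left\{\frac{64M}{\varepsilon\alpha b}\ln\frac{12M}{\delta},\
\frac{2M}{\varepsilon}N\Bigl(\frac1K,\frac{\alpha b}4,\frac{\delta}{2(2M+1)}\Bigr)\right\},
\end{equation}
then with probability at least $1-\delta$, DP-TopDown returns a tree of training error at most $\varepsilon$. The same holds if its loop is cut off after any number of rounds between $K$ and $M$.
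\end{theorem}

\begin{proof}[Proof Sketch]
With probability $1-\delta$, every priority is within $O(1/K)$ of the true gain. Consider the tree just before the first split of gain at most $1/K$. Each earlier split gained more than $\PrivateSplit$ can lose, so it was more than half as good as the best split of its leaf. This gives $\sum_\ell e(\ell)^{1-\eta}\le1$ for $\eta=\gamma^2/16$. Each current leaf either is too light to be queued or offers gain $O(1/K)$, and in both cases $e(\ell)\le1/(\gamma^2K)$. Hence $e(T)\le(\gamma^2K)^{-\eta}\le\varepsilon/2$. Appendices~\ref{sec:gain}--\ref{sec:proof} contain the complete proof.
\end{proof}

Theorem~\ref{thm:main} implies the original statement for every $\varepsilon\in(0,1]$. If $\varepsilon\le\frac23$, then $2\le\varepsilon^{-2}$, so $K\le(1/\varepsilon)^{51/\gamma^2}$, and $\log(1/\varepsilon)$ is bounded away from zero. Otherwise $K=1$. The first term of \eqref{eq:new} saves a factor $\gamma^{-2}$ over \eqref{eq:old}. The second asks $\PrivateSplit$ only for the coarser accuracy $1/K\ge1/M$. As in the original, $H$ may be infinite.

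\medskip\noindent\textbf{Distributed setting.}
When $S$ is divided among $k$ holders, \citet{wang2020} have each holder perturb its own share of each weight and label mass. Each Laplace variable in Algorithm~\ref{alg} then becomes a sum of $k$ Laplace variables of at most twice the scale.

\begin{corollary}\label{cor:dist}
With $k$ holders and a distributed $\PrivateSplit$, Theorem~\ref{thm:main} holds with $\frac{128kM}{\varepsilon\alpha b}\ln\frac{12kM}{\delta}$ as the first term of \eqref{eq:new}.
\end{corollary}

\noindent\textbf{Other splitting criteria.}
The proof uses little about entropy, and Appendix~\ref{sec:other} adapts it to the two other criteria of \citet{km1999}.

\begin{corollary}\label{cor:other}
Theorem~\ref{thm:main} holds for $G(q)=4q(1-q)$ and for $G(q)=2\sqrt{q(1-q)}$, with $32$ in place of $16$ in the definition of $K$. For all three criteria, non-private TopDown reaches training error at most $\varepsilon$ within $(1/\varepsilon)^{O(1/\gamma^2)}$ splits.
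\end{corollary}

\section{Conclusion}
The accuracy of DP-TopDown follows from two separate observations. Choosing a good split at each leaf yields a Kraft-type inequality, whatever the order of the splits. Choosing leaves greedily yields a moment at which every leaf has small error. Both observations tolerate small errors in the estimates, so privacy adds little more than a union bound to the proof. We have not tried to optimize the constants.

\appendix
\section{Appendix}
The Weak Learning Assumption is in force throughout, and $\eta=\gamma^2/16$. Given a leaf $\ell$ with $q=q(\ell)\in(0,1)$ and a function $h\in H$, draw $x$ uniformly from $S_\ell$ and write
\[
p=\Pr(h(x)=1\mid f(x)=1),\qquad r=\Pr(h(x)=1\mid f(x)=0),\qquad \mu=qp+(1-q)r .
\]

\subsection{Gain of a Split}\label{sec:gain}

\begin{lemma}\label{lm:gain}
If $f$ and $h$ are both nonconstant on $S_\ell$, then
\begin{equation}\label{eq:two}
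2q(1-q)(p-r)^2\ \le\ J(\ell,h)\ln2\ \le\ \frac{q(1-q)(p-r)^2}{\mu(1-\mu)} .
\end{equation}
Moreover, every leaf satisfies
\begin{equation}\label{eq:best}
J^*(\ell)\ln2\ge8\gamma^2q(1-q),\qquad\text{and hence}\qquad w(\ell)J^*(\ell)\ge5\gamma^2e(\ell).
\end{equation}
\end{lemma}

\begin{proof}
By definition, $J(\ell,h)$ is the mutual information of $f(x)$ and $h(x)$ in bits. Mutual information is symmetric, so we may compute it by conditioning on $f(x)$:
\[
J(\ell,h)\ln2=qD(p)+(1-q)D(r),\qquad\text{where } D(z)=z\ln\frac z\mu+(1-z)\ln\frac{1-z}{1-\mu}.
\]
We have the standard bounds $2(z-\mu)^2\le D(z)\le\frac{(z-\mu)^2}{\mu(1-\mu)}$. The first holds because $D(\mu)=D'(\mu)=0$ and $D''(z)=\frac1{z(1-z)}\ge4$, and the second because $\ln y\le y-1$. Since $q(p-\mu)^2+(1-q)(r-\mu)^2=q(1-q)(p-r)^2$, we get \eqref{eq:two}.

Claim \eqref{eq:best} is trivial if $q\in\{0,1\}$. Otherwise, rescale the two label classes of $S_\ell$ to have mass $\frac12$ each. Under this distribution $h$ has error $\frac12(1-p)+\frac12r$, so some $h\in H$ has $p-r\ge2\gamma$. Now apply the lower bound in \eqref{eq:two}, and then $q(1-q)\ge\frac12\min\{q,1-q\}$ and $4/\ln2>5$.
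\end{proof}

\subsection{A Kraft-Type Inequality}\label{sec:kraft}
As in Kraft's inequality for prefix codes, we give each node a value that is at least the sum of the values of its children.

\begin{lemma}\label{lm:kraft}
If every split $(\ell,h)$ made in building $T$ has $J(\ell,h)>\frac12J^*(\ell)$, then $\sum_{\ell\in\leaves(T)}e(\ell)^{1-\eta}\le1$.
\end{lemma}

\begin{proof}
Let the value of a node $\ell$ be the geometric mean of its two label masses $wq$ and $w(1-q)$, raised to the power $1-\eta$. This lies between $e(\ell)^{1-\eta}$ and $1$, so it suffices to show that no split increases the total value of the leaves. A split multiplies the label masses by $p$ and $r$ in one child, and by $1-p$ and $1-r$ in the other. We must therefore prove
\begin{equation}\label{eq:local}
(pr)^{(1-\eta)/2}+\bigl((1-p)(1-r)\bigr)^{(1-\eta)/2}\le1 .
\end{equation}
As $J(\ell,h)>0$, both $f$ and $h$ are nonconstant on $S_\ell$. The hypothesis, the upper bound in \eqref{eq:two} and \eqref{eq:best} give
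\begin{equation}\label{eq:sep}
(p-r)^2\ge4\gamma^2\mu(1-\mu).
\end{equation}
Neither \eqref{eq:local} nor \eqref{eq:sep} changes if we exchange the two labels or the two children, so assume that $r$ is the least of $p,r,1-p,1-r$. Then $r\le\mu\le1-r$, and so $\mu(1-\mu)\ge r/2$. With $s=(p-r)/\gamma$, inequality \eqref{eq:sep} gives $r\le s^2/2$. Hence $p\le\sqrt r+(p-r)\le2s$, and $pr\le s^3$.

Let $u=(p+r)/2$, so that $u^2=pr+\frac14(p-r)^2$. By AM--GM and $(1-\eta)^2\ge1-3\eta\ge\frac34$,
\[
(pr)^{1-\eta}\le(pr)^{1-3\eta}(s^2)^{3\eta}\le(1-3\eta)\,pr+\tfrac3{16}(p-r)^2\le(1-\eta)^2u^2 .
\]
So the first term of \eqref{eq:local} is at most $(1-\eta)u$. By AM--GM twice more, the second term is at most $(1-u)^{1-\eta}\le1-(1-\eta)u$.
\end{proof}

\subsection{Proof of Main Theorem \ref{thm:main}}\label{sec:proof}

\begin{proof}
Put $\zeta=1/K$, so that $\frac\varepsilon M\le\zeta\le1$.

\medskip\noindent\textbf{The noise.}
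Outside $\PrivateSplit$, the algorithm draws at most $6M$ Laplace variables, each of scale at most $\frac4{|S|\alpha b}$. It also makes at most $2M+1$ calls to $\PrivateSplit$, each with budget at least $\frac{\alpha b}4$. By \eqref{eq:new}, conditionally on the past, each variable exceeds $\frac\varepsilon{16M}$ in absolute value with probability at most $\frac\delta{12M}$. Likewise, each call on a leaf of weight at least $\frac\varepsilon{2M}$ fails to be $\zeta$-accurate with probability at most $\delta'$. With probability at least $1-\delta$ none of these failures occurs, and we assume this from now on. There are three consequences.
\begin{itemize}
\item[(a)] A leaf that is refused entry to $Q$ has $e(\ell)\le w(\ell)\le2\zeta$.
\item[(b)] A leaf that enters $Q$ has $w(\ell)\ge\frac\varepsilon{2M}$, so its call is $\zeta$-accurate. Its priority differs from the gain of its proposed split by at most $|\hat w-w|\,|\hat J|+w\,|\hat J-J|\le\frac\zeta{16}\cdot2+\zeta\le\frac32\zeta$.
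\item[(c)] A leaf receives its minority label only if its label masses differ by at most $\frac\varepsilon{8M}$. There are at most $M+1$ leaves, so noisy labeling adds at most $\frac\varepsilon4$ to the error.
\end{itemize}
If $\varepsilon>\frac23$, then (c) finishes the proof, since every tree has $e(T)\le\frac12\le\frac34\varepsilon$. Let $\varepsilon\le\frac23$.

\medskip\noindent\textbf{The tree.}
Let $T$ be the tree at the start of the first round in which $Q$ is empty or the chosen split has gain at most $\zeta$. Gains sum to at most $1$, so this is one of the first $K$ rounds.

Every split $(\ell,h)$ in $T$ has gain above $\zeta$, and thus $J(\ell,h)>\zeta$. By (b), $J^*(\ell)\le J(\ell,h)+\zeta<2J(\ell,h)$. So Lemma~\ref{lm:kraft} applies to $T$.

If a leaf $\ell$ of $T$ is in $Q$, then its priority is at most that of the chosen split. By (b), its proposed split has gain at most $\zeta+2\cdot\frac32\zeta=4\zeta$, and so $w(\ell)J^*(\ell)\le5\zeta$. Then \eqref{eq:best} gives $e(\ell)\le\zeta/\gamma^2$. By (a), the same bound holds for the leaves outside $Q$. Therefore
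\[
e(T)\ \le\ \max_\ell e(\ell)^{\eta}\cdot\sum_\ell e(\ell)^{1-\eta}\ \le\ (\gamma^2K)^{-\eta}\ \le\ \frac\varepsilon2 .
\]
Later splits do not increase this error, and by (c) labeling adds at most $\frac\varepsilon4$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:dist}]
There are now at most $6kM$ Laplace variables, each of scale at most $\frac8{|S|\alpha b}$. Each exceeds $\frac\varepsilon{16kM}$ in absolute value with probability at most $\frac\delta{12kM}$. If none does, each sum of $k$ of them is at most $\frac\varepsilon{16M}$ in absolute value, and the proof continues as above.
\end{proof}

\subsection{Other Splitting Criteria}\label{sec:other}
This section is not needed for Theorem~\ref{thm:main}.

\begin{proof}[Proof of Corollary~\ref{cor:other}]
Both criteria are concave with values in $[0,1]$, so $J\in[0,1]$ and gains still sum to at most $1$. As before, we may assume $\varepsilon\le\frac23$. We check that $J>\frac12J^*$ implies \eqref{eq:local}, and that $wJ^*\le5\zeta$ implies $e(\ell)\le\sqrt\zeta/\gamma$. Leaves outside $Q$ obey this last bound by (a). The proof in Appendix~\ref{sec:proof} then ends with $e(T)\le(\gamma^2K)^{-\eta/2}\le\varepsilon/2$.

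For $G(q)=4q(1-q)$ and nonconstant $f,h$, the law of total variance gives
\[
J(\ell,h)=\frac{4q^2(1-q)^2(p-r)^2}{\mu(1-\mu)}.
\]
Some $h$ has $p-r\ge2\gamma$, so $J^*\ge64\gamma^2q^2(1-q)^2$. Thus $J>\frac12J^*$ implies \eqref{eq:sep}, and hence \eqref{eq:local}. Also $wJ^*\ge16\gamma^2e(\ell)^2$, which gives the second implication.

For $G(q)=2\sqrt{q(1-q)}$ we have $J(\ell,h)=G(q)(1-\rho)$, where
\[
\rho=\sqrt{pr}+\sqrt{(1-r)(1-p)}\le\sqrt{1-(p-r)^2}
\]
by Cauchy--Schwarz. So $J^*\ge2\gamma^2G(q)$, and $J>\frac12J^*$ implies $\rho\le1-\gamma^2$. By concavity, the left side of \eqref{eq:local} is then at most $2^\eta(1-\gamma^2)^{1-\eta}\le1$. Also $wJ^*\ge4\gamma^2e(\ell)$. This gives the second implication, because $\sqrt\zeta/\gamma\le\frac45$ by the choice of $K$.

Finally, non-private TopDown keeps every leaf in the queue and has exact splits, priorities and labels. The second half of the proof in Appendix~\ref{sec:proof} applies to it directly, for a dataset of any size.
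\end{proof}

\end{document}
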